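# Weighted Majority Vote Learning: Stable PAC-Bayesian Posteriors with Near-Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds are a standard way to certify weighted majority votes, with one view or several. When the prior is fixed in advance, however, certifying a binary vote over $M$ voters can require order $M^2$ examples, although order $M$ suffice to learn it. We construct a posterior over the weights that closes this gap. On every sample, and without any margin assumption, it minimizes the number of errors of the vote up to an additive $\tilde O(M/\varepsilon)$, while being approximately differentially private with parameter $\varepsilon$. It yields a self-bounding algorithm whose certificate, from $m$ examples, is within $\tilde O(\sqrt{M/m})$ of the risk of the best vote. The same construction privately learns halfspaces on a $d$-dimensional grid from $\tilde O(d)$ examples. This is optimal up to logarithmic factors, and the earlier bounds known to us are at least quadratic in $d$.

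## 1 Introduction

In multi-view learning, each example has several representations, each with its own voters. A common way to combine them is a weighted majority vote. Goyal et al. (2017) analyzed this vote in the PAC-Bayesian framework, and Hennequin et al. (2024) designed *self-bounding* algorithms that learn its weights by minimizing generalization bounds. The aim is to output a vote as good as the best one, with a certificate close to its risk.

The first-order bound, the second-order bound and the C-Bound control the vote through one or two moments of its margin (Lacasse et al., 2006; Germain et al., 2015; Masegosa et al., 2020). They can therefore be vacuous for a vote that never errs. Zantedeschi et al. (2021) avoided these relaxations by placing the posterior on the weight vector itself. Biggs et al. (2022) and Bastian et al. (2026) then derived guarantees for a single weight vector. With a fixed prior, however, the divergence must pay for the precision of the weights, which can cost order $M^2$ nats.

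A prior may instead depend on the data distribution, provided that its divergence from the posterior can be bounded. Stability gives such bounds (Dziugaite and Roy, 2018; Sun et al., 2022), and Hennequin et al. (2024) name stability-based analysis as a direction for future work. For general votes this runs into an open problem in private learning. A vote is a halfspace, and the known private learners for halfspaces use at least quadratically many examples in the dimension (Kasiviswanathan et al., 2011; Beimel et al., 2019; Kaplan et al., 2020; Nissim et al., 2025). A near-linear bound is known for axis-aligned rectangles (Sadigurschi and Stemmer, 2021).

This paper gives a near-linear solution. Each example defines a hyperplane in weight space. We build a reference measure from these hyperplanes under which the volume of a cell no longer depends on how thin it is. The measure depends on the sample, but it concentrates on points where no single hyperplane has much influence. The contributions are as follows.

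**A Stable Posterior for Linear Constraints.** Our main result, Theorem 3.1, gives a private posterior on $\mathbb R^d$ that violates only $\tilde O(d/\varepsilon)$ more constraints than the best point with margin $\theta$. The margin enters only through $\ln\ln(1/\theta)$.

**A Self-Bounding Algorithm for Every Vote.** We obtain a computable PAC-Bayes-kl certificate for a deterministic multi-view vote. It competes with the best vote at the rate $\tilde O(\sqrt{M/m})$, which no fixed prior can achieve.

**Private Learning of Halfspaces.** We obtain a proper, agnostic, private learner whose sample complexity is near-linear in the dimension.

## 2 PAC-Bayesian Learning of Multi-view Votes

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $|\mathcal Y|=b+1\ge2$, and let $S\sim\mathcal D^m$. An input has $V\ge1$ views, and view $v$ has a finite set $\mathcal H_v$ of voters chosen independently of $S$. List all voters as $h_1,\dots,h_M$.

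A hyper-posterior $\rho$ on views and posteriors $\mathcal Q_v$ on voters give $h\in\mathcal H_v$ the weight $\rho(v)\mathcal Q_v(h)$. Up to scale, every $w\in\mathcal W=[0,\infty)^M\setminus\{0\}$ arises in this way. To an example $(x,y)$ we attach the $b$ vectors

$$
a_{y'}(x,y)=\big(\mathbb I(h_j(x)=y)-\mathbb I(h_j(x)=y')\big)_{j\le M},\qquad y'\ne y. \tag{1}
$$

The vote $w$ errs if $\langle a_{y'}(x,y),w\rangle\le0$ for some $y'\neq y$, so ties count as errors. Its true and empirical risks are $R_{\mathcal D}(w)$ and $\hat R_S(w)$, and $R^*=\min_{w\in\mathcal W}R_{\mathcal D}(w)$. We write $\mathrm{kl}$ for the binary relative entropy and put $\overline{\mathrm{kl}}(r\|\psi)=\max\{p:\mathrm{kl}(r\|p)\le\psi\}$. The letter $C$ denotes absolute constants.

### 2.1 Bounds with Fixed Priors

We first record the obstruction. It is the mistake-tree argument that Feldman and Xiao (2015) used for pure differential privacy, restated for PAC-Bayes. Livni and Moran (2020) prove a related impossibility on infinite domains.

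**Proposition 2.1 (Quadratic Barrier).** *Let the voters be the coordinates of $\{-1,1\}^M$, and let $k=\lfloor M/3\rfloor\ge2$. For every prior $P$ on arbitrary binary classifiers, there is a distribution $\mathcal D$ with $R^*=0$ such that every posterior $Q$ of Gibbs risk at most $1/4$ satisfies*

$$\mathrm{KL}(Q\|P)\ge k(k-1)/8 .$$

Since $\overline{\mathrm{kl}}(r\|\psi)\ge1-e^{-\psi}$, a valid PAC-Bayes-kl certificate of value at most $1/4$ then requires $m\ge k(k-1)/3$. Rényi divergences of order $\alpha>1$ are at least as large as $\mathrm{KL}$, so they do not help.

### 2.2 Bounds for Stable Posteriors

Let $S\mapsto Q_S$ be a family of posteriors on $\mathbb R^d$ with positive densities $q_S$. Two samples are *neighbors* if they differ in one example. We call the family **$(\varepsilon,\beta)$-stable** if there are sets $E_S$ with $Q_S(E_S)\le\beta$ such that

$$
q_S(w)\le e^{\varepsilon}q_{S'}(w)\quad\text{for all }w\notin E_S\text{ and all neighbors }S'\text{ of }S. \tag{2}
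$$

All maps are taken to be jointly measurable. Stability gives $Q_S(A)\le e^\varepsilon Q_{S'}(A)+\beta$ for every event $A$, which is $(\varepsilon,\beta)$-differential privacy.

**Theorem 2.2 (PAC-Bayes-kl Inequality for Stable Posteriors, after Rogers et al. (2016) and Dziugaite and Roy (2018)).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Let the family be $(\varepsilon,\varepsilon\delta/6)$-stable, and take the prior density $p=\mathbb E_S\,q_S$. For any loss in $[0,1]$, with probability at least $1-\delta$ over $S$ and $w\sim Q_S$,*

$$
\ln\frac{q_S(w)}{p(w)}\le m\varepsilon^2+\ln\frac3\delta,
\qquad
\mathrm{kl}\big(\hat R_S(w)\,\|\,R_{\mathcal D}(w)\big)\le\underbrace{\varepsilon^2+\frac1m\ln\frac{18\sqrt m}{\delta^2}}_{\psi}.
$$

The prior is unknown, but $\psi$ is computable. Both results of this section are proved in Appendix C. It remains to find a stable posterior with small empirical risk.

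## 3 The Lewis Posterior

A *record* is a list of at most $b$ vectors in the Euclidean unit ball of $\mathbb R^d$. Fix $\theta\in(0,1]$, and let $\chi(t)=\min\{1,\max\{0,1-t\}\}$. The loss of $w$ on a sample $S$ of records is

$$
\Lambda_S(w)=\sum_{z\in S}\max_{a\in z}\chi\big(\langle a,w\rangle/\theta\big).
$$

An empty record has loss zero. A record containing the zero vector has constant loss, and we replace it by an empty record. Let $(a_i)$ list the remaining vectors of $S$, with multiplicity. We assume that there are at most $n$ of them, where $n\ge2$ is fixed in advance.

Given $\varepsilon\in(0,1]$ and $\beta\in(0,\varepsilon/4]$, set

$$
\begin{gathered}
L=1+\ln\frac1\theta,\qquad N=3\lceil\log_2n\rceil,\qquad c=\ln\frac{40000\,n^3d^2L^2}{\beta},\\
K=130\,cN^2,\qquad \sigma=\frac{\varepsilon}{40Kb},\qquad\lambda=c\sigma .
\end{gathered}\tag{3}
$$

Write $\|a\|_\Omega=(a^\top\Omega a)^{1/2}$. For a vector $s=(s_i)$ of positive *slacks*, define

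$$
\ln F(s)=\min_{\Omega\succ0}\Big\{\tfrac12\operatorname{tr}\Omega-\tfrac12\ln\det\Omega+K\sigma\sum_i\big(\|a_i\|_\Omega/s_i\big)^{1/K}\Big\}. \tag{4}
$$

The minimizer is a regularized $\ell_{1/K}$ Lewis position of the vectors $a_i/s_i$ (Lewis, 1978; Cohen and Peng, 2015). Lee and Sidford (2019) use related potentials as barriers in linear programming.

With $s_i(w)=\max\{|\langle a_i,w\rangle|,\theta\}$, the **Lewis posterior** $Q_S$ has density $q_S=G_S/Z_S$, where

$$
G_S(w)=F(s(w))\,e^{-\lambda\Lambda_S(w)-\|w\|},\qquad Z_S=\int_{\mathbb R^d}G_S . \tag{5}
$$

This is a Gibbs posterior, or exponential mechanism (McSherry and Talwar, 2007), whose reference measure depends on the sample.

**Theorem 3.1 (Stability and Accuracy of the Lewis Posterior).** *The Lewis posterior is $(\varepsilon,\beta)$-stable under the replacement of one record. For every $S$, with probability at least $1-\beta$ over $w\sim Q_S$,*

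$$
\Lambda_S(w)\le\min_{\|w^*\|\le1}\Lambda_S(w^*)+\Delta,
\qquad
\Delta=\frac{(K\ln n+6c)\,d}{\lambda}\le C\,\frac{bd}{\varepsilon}\,(\ln n)^5\ln\frac{ndL}{\beta}.
$$

The proof is in Appendix D. Accuracy follows from two volume estimates. The reference measure has total mass $e^{\tilde O(d)}$. It also gives mass $e^{-\tilde O(d)}$ to a neighborhood of $w^*$ that few hyperplanes cross.

Stability is the harder part. The influence of $a_i$ on $F(s(w))$ is measured by its Lewis weight, so we must show that all Lewis weights are small with probability $1-\beta$. Here we cannot afford any factor exponential in $d$. We inflate the smallest slacks until all weights are small, which gives a slowly varying density below $G_S$. We then bound the ratio of the two densities by a sum of minors, in which a minor of order $j$ costs a factor exponential only in $j$.

## 4 Self-Bounding Algorithm

**Algorithm 1.** Given $S$, $\varepsilon$ and $\beta$:

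1. Turn each example into a record made of the vectors (1), divided by $\sqrt M$.
2. For each $j\le M$, add $2m$ copies of the record $\{e_j\}$, where $e_j$ is the $j$-th basis vector.
3. Draw $w$ from the Lewis posterior with $d=M$, $n=m(b+2M)$ and $\theta=M^{-(M+2)/2}$.
4. Return $\hat w=w$ if all its coordinates are positive, and $\hat w=(1,\dots,1)$ otherwise.

Normalizing $\hat w$ gives $\rho$ and the $\mathcal Q_v$. The results of this section and the next are proved in Appendix E.

**Theorem 4.1 (Stable Minimization of the Risk of the Vote).** *For $\varepsilon\in(0,1]$ and $\beta\in(0,\varepsilon/4]$, the posterior of Algorithm 1 is $(\varepsilon,\beta)$-stable. For every $S$, with probability at least $1-\beta$,*

$$
\hat R_S(\hat w)\le\min_{w\in\mathcal W}\hat R_S(w)+C\,\frac{bM}{\varepsilon m}\ln^6\frac{mMb}{\beta}.
$$

**Corollary 4.2 (Self-Bounding Multi-view Vote).** *Let $\delta\in(0,1/3)$. Run Algorithm 1 with $\varepsilon=\min\{1,\sqrt{bM/m}\}$ and $\beta=\varepsilon\delta/6$. For every $\mathcal D$, with probability at least $1-3\delta$,*

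$$
R_{\mathcal D}(\hat w)\le\overline{\mathrm{kl}}\big(\hat R_S(\hat w)\,\|\,\psi\big)\le R^*+C\sqrt{\frac{bM}{m}}\,\ln^6\frac{mMb}{\delta}.
$$

The certificate concerns the deterministic vote and has coefficient one on $R^*$. It needs no margin condition and no assumption relating the views. On the distributions of Proposition 2.1, it falls below $1/4$ after $\tilde O(M)$ examples.

For binary labels, a standard group-privacy argument shows that Theorem 4.1 is optimal up to logarithmic factors.

**Proposition 4.3 (Lower Bound).** *Let the voters be the coordinates of $\{-1,1\}^{2k+1}$. Let $\varepsilon\le1$, $\beta\le\varepsilon/11$ and $m\ge k\lfloor1/\varepsilon\rfloor$. For every $(\varepsilon,\beta)$-differentially private learner, there is a sample on which some vote makes no error and the learner makes at least $k\lfloor1/\varepsilon\rfloor/5$ errors in expectation.*

## 5 Private Learning of Halfspaces

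**Corollary 5.1 (Near-Linear Sample Complexity).** *Let $\varepsilon\in(0,1]$. Halfspaces on $\{-X,\dots,X\}^d$ have a proper $(\varepsilon,\beta)$-differentially private learner that reaches excess risk $\gamma$, with probability $1-\delta$, from*

$$
\tilde O\Big(\frac d{\gamma^2}+\frac d{\gamma\varepsilon}\Big)
$$

*examples. In the realizable case, $\tilde O(d/(\gamma\varepsilon))$ examples suffice. The notation hides factors polylogarithmic in $d$, $1/\gamma$, $1/\varepsilon$, $1/\beta$, $1/\delta$ and $\ln(2X)$.*

The table compares sample sizes at constant accuracy and constant $\varepsilon$.

| Result | Privacy | Examples |
|---|---|---|
| Kasiviswanathan et al. (2011) | pure | $\tilde O(d^2\log X)$ |
| Feldman and Xiao (2015), lower bound | pure | $\Omega(d^2\log X)$ |
| Beimel et al. (2019) | approximate | $\tilde O(d^{4.5}\,2^{O(\log^*X)})$ |
| Kaplan et al. (2020) | approximate | $\tilde O(d^{2.5}\,2^{O(\log^*X)})$ |
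| Nissim et al. (2025) | approximate | $\tilde O(d^{5.5}\log^*X)$ |
| **Corollary 5.1** | approximate | $\tilde O(d\log\log X)$ |
| VC lower bound | none | $\Omega(d)$ |

For feasible homogeneous linear programs with a positive margin, Ene et al. (2025) give an efficient private algorithm that drops a number of constraints quadratic in $d$. Theorem 3.1 makes this number near-linear, without an efficiency guarantee.

## 6 Conclusion

A weighted majority vote can be learned privately, and certified by a PAC-Bayesian bound, from nearly as few examples as are needed to learn it at all. The cost of precise weights disappears once the reference measure adapts to the sample in a stable way.

The result concerns sample complexity. Its constants are large, and the rate in Corollary 4.2 matches the VC rate only up to logarithms. We give no efficient sampler and report no experiments. It remains open whether the realizable case admits a polynomial-time version, whether $\log\log X$ can be replaced by $\log^*X$, and whether the factor $b$ is necessary.

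---

# Supplementary Materials

## A Notation Reference

| Symbol | Description |
|---|---|
| $L,N,c,K,\sigma,\lambda$ | Parameters in (3) |
| $\eta$ | Step size $1/(200\,nd^2L)$ |
| $\phi(t)$ | $\mathbb I(\lvert t\rvert\le1)/\max\{\lvert t\rvert,\theta\}$, so that $\int_{\mathbb R}\phi=2L$ |
| $A_J$ | Matrix with rows $a_i^\top$, $i\in J$ |
| $\Omega,\ u_i,\ \tau_i$ | Lewis matrix, norms and weights (Appendix D.1) |
| $\bar s_i,\ \bar\Omega,\ \bar u_i,\ \bar\tau_i,\ \bar G$ | Inflated slacks and the associated objects (Appendix D.2) |

## B Mathematical Tools

For positive definite matrices, let $d_T(\Omega,\Omega')=\min\{t\ge0:e^{-t}\Omega\preceq\Omega'\preceq e^t\Omega\}$. This is the Thompson metric. It is complete and invariant under inversion. The following contraction argument is that of Cohen and Peng (2015).

**Lemma B.1 (Contraction).** *Let $\kappa\in(0,1)$. Let $\mu_i:(0,\infty)\to(0,\infty)$ be such that $\ln\mu_i(u)$ is $2(1-\kappa)$-Lipschitz in $\ln u$. Then*

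$$\Phi(\Omega)=\Big(I+\sum_i\mu_i(\|a_i\|_\Omega)\,a_ia_i^\top\Big)^{-1}$$

*has a unique fixed point $\Omega^*$, and $d_T(\Omega,\Omega^*)\le d_T(\Omega,\Phi(\Omega))/\kappa$ for every $\Omega\succ0$.*

*Proof.* If $d_T(\Omega,\Omega')=t$, the two norms of $a_i$ differ by a factor of at most $e^{t/2}$. The coefficients then differ by a factor of at most $e^{(1-\kappa)t}$. So $\Phi$ is a $(1-\kappa)$-contraction, and Banach's theorem applies. ∎

**Lemma B.2 (Determinants).** *For numbers $\mu_i\ge0$,*

$$\det\Big(I+\sum_i\mu_ia_ia_i^\top\Big)=\sum_J\det(A_JA_J^\top)\prod_{i\in J}\mu_i ,$$

*where the empty set contributes $1$. The logarithm of this determinant is convex in $(\ln\mu_i)$. Its partial derivatives in these variables are $\mu_i\,a_i^\top(I+\sum_l\mu_la_la_l^\top)^{-1}a_i$.*

*Proof.* The identity is the Cauchy–Binet formula. Its logarithm is a log-sum-exp function of $(\ln\mu_i)$. The derivatives follow from Jacobi's formula. ∎

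We also use three standard facts.

* **Cauchy–Schwarz:** $aa^\top\preceq\|a\|_\Omega^2\,\Omega^{-1}$.
* **Change of measure:** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.
* **Maurer's bound** (Maurer, 2004; Germain et al., 2015, for $m<8$): if $\hat r$ averages $m$ i.i.d. variables in $[0,1]$ with mean $r$, then $\mathbb Ee^{m\,\mathrm{kl}(\hat r\|r)}\le2\sqrt m$.

## C Proofs of the PAC-Bayesian Bounds

### C.1 Proof of Proposition 2.1

Give $k$ voters the weights $1,2,\dots,2^{k-1}$. Their signed sums are all the odd integers of absolute value less than $2^k$. Group $2k$ other voters into pairs, and give both voters of pair $j$ the weight $g_j$. The $g_j$ are independent and uniform on $\{0,\dots,2^{k-1}-1\}$. Any remaining voters get weight zero.

For $1\le t<2^{k-1}$, choose an input on which the first $k$ voters sum to $1-2t$, pair $j$ votes $+1$, and every other pair is split. The total is $2g_j-2t+1$. It is nonzero, and it is positive exactly when $g_j\ge t$.

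Binary search finds each $g_j$ with $k-1$ such inputs, and each label is a fair bit given the earlier ones. Let $\mathcal D$ be uniform on the resulting $B=k(k-1)$ labeled inputs. Then $R^*=0$.

For any fixed classifier $h$, the number of errors $B\,R_{\mathcal D}(h)$ is binomial with parameters $B$ and $1/2$. Hence $\mathbb E_g\,e^{B(1/2-R_{\mathcal D}(h))}\le e^{B/8}$. Averaging over $P$ gives a choice of $g$ for which $\mathbb E_P\,e^{B(1/2-R_{\mathcal D}(h))}\le e^{B/8}$. By change of measure, $\mathrm{KL}(Q\|P)\ge B/4-B/8$. ∎

### C.2 Proof of Theorem 2.2

Write $S=(z_1,\dots,z_m)$ and $p_k(w)=\mathbb E[q_S(w)\mid z_1,\dots,z_k]$, the expectation being taken at fixed $w$. Put

$$\beta_k=\mathbb E[q_S(w)\,\mathbb I(w\in E_S)\mid z_1,\dots,z_k]\,/\,p_k(w).$$

Under the joint law of $(S,w)$, this equals $\Pr(w\in E_S\mid w,z_1,\dots,z_k)$. It is therefore a martingale with mean at most $\varepsilon\delta/6$. By Doob's inequality, the event $\mathcal E=\{\beta_k\le\varepsilon/2\text{ for all }k\}$ has probability at least $1-\delta/3$.

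Fix $w,z_1,\dots,z_{k-1}$, and regard $Y=p_k(w)/p_{k-1}(w)$ as a function of $z_k$. It is the conditional density of $z_k$ with respect to $\mathcal D$. Integrating (2) over the later examples gives

$$(1-\beta_k)\,Y(z_k)\le e^\varepsilon y_0,\qquad y_0=\inf_zY(z).$$

So $Y\le e^{2\varepsilon}y_0$ whenever $\beta_k\le\varepsilon/2$. We claim that

$$\mathbb E_{\mathcal D}\big[Y^2\,\mathbb I(\beta_k\le\varepsilon/2)\big]\le e^{\varepsilon^2}.$$

This is immediate if $y_0=0$. Otherwise, let $\tilde Y=\min\{Y,e^{2\varepsilon}y_0\}$ and $f(t)=\ln\mathbb E_{\mathcal D}\tilde Y^t$. Since $\ln\tilde Y$ lies in an interval of length $2\varepsilon$, we have $f''\le\varepsilon^2$. Also $f(0)=0$ and $f(1)\le0$. Thus $f(2)\le\varepsilon^2$, which proves the claim.

Applying the claim successively for $k=m,\dots,1$ gives

$$\mathbb E\Big[\frac{q_S(w)}{p(w)}\,\mathbb I(\mathcal E)\Big]\le e^{m\varepsilon^2}.$$

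Maurer's bound gives

$$\mathbb E\Big[\frac{p(w)}{q_S(w)}\,e^{m\,\mathrm{kl}(\hat R_S(w)\|R_{\mathcal D}(w))}\Big]\le2\sqrt m .$$

Apply Markov's inequality at level $\delta/3$ to each, and intersect the two events with $\mathcal E$. ∎

## D Proof of Theorem 3.1

We drop the subscript $S$ when the sample is fixed. Note that $N\ge3$, $c\ge1$, $\lambda\le1$ and $K\sigma\le1/40$.

### D.1 The Potential

The objective in (4) is smooth and coercive on the positive definite cone. Its stationary points satisfy

$$
\Omega^{-1}=I+\sum_i\frac{\tau_i}{u_i^2}\,a_ia_i^\top,\qquad u_i=\|a_i\|_\Omega,\qquad\tau_i=\sigma\Big(\frac{u_i}{s_i}\Big)^{1/K}. \tag{6}
$$

By Lemma B.1 with $\kappa=1/(2K)$, there is exactly one solution, so it is the minimizer. We call the $\tau_i$ the *Lewis weights* of $s$.

Equation (6) gives $\Omega\preceq I$, and hence $u_i\le1$. Multiplying it by $\Omega$ and taking traces gives $\operatorname{tr}\Omega+\sum_i\tau_i=d$. Therefore

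$$
\ln F(s)=\frac d2-\frac12\ln\det\Omega+\Big(K-\frac12\Big)\sum_i\tau_i,\qquad\sum_i\tau_i\le d. \tag{7}
$$

The function $F$ is nonincreasing in each slack. Substituting $e^{-2t}\Omega$ in (4) shows that $F(e^{-t}s)\le e^{dt}F(s)$ for $t\ge0$. Together these give

$$
|\ln F(s)-\ln F(s')|\le d\max_i|\ln s_i-\ln s_i'|. \tag{8}
$$

**Lemma D.1 (Removing a Record).** *Suppose that the vectors of one record have total Lewis weight $t\le1/2$. Let $F^-$ be the potential without that record. Then $F^-\le F\le e^{2Kt}F^-$.*

*Proof.* The first inequality is clear from (4). Let $\Phi^-$ be the fixed-point map without the record, and let $\Omega^-$ be its fixed point. By (6) and Cauchy–Schwarz,

$$(1-t)\,\Omega^{-1}\preceq\Phi^-(\Omega)^{-1}\preceq\Omega^{-1}.$$

Lemma B.1 gives $d_T(\Omega,\Omega^-)\le-2K\ln(1-t)$. Hence $\|a_i\|_{\Omega^-}\le(1-t)^{-K}u_i$. Substituting $\Omega^-$ in (4) gives $\ln F\le\ln F^-+Kt/(1-t)$. ∎

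**Lemma D.2 (Total Mass).** *We have $\int F(s(w))\,e^{-\|w\|}\,dw\le n^{Kd}e^{cd}$. In particular, $Z$ is finite.*

*Proof.* Let $H=I+\sum_ia_ia_i^\top/s_i(w)^2$, and substitute $n^{-2K}H^{-1}$ in (4). Since $\|a_i\|_{H^{-1}}\le s_i(w)$, the last term of (4) is at most $K\sigma$. Hence $F(s(w))\le e^dn^{Kd}\sqrt{\det H}$.

The vectors with $s_i(w)>1$ contribute at most $nI$ to $H$. So

$$H\preceq(n+1)\Big(I+\sum_i\phi(\langle a_i,w\rangle)^2a_ia_i^\top\Big),$$

and Lemma B.2 gives

$$
\sqrt{\det H}\le(n+1)^{d/2}\sum_{|J|\le d}\sqrt{\det(A_JA_J^\top)}\prod_{i\in J}\phi(\langle a_i,w\rangle).
$$

For $J$ with independent rows, split $w$ between the row space and the kernel of $A_J$. The integral of the $J$-th term against $e^{-\|w\|}$ is then at most $(2L)^{|J|}(2\sqrt d)^{d-|J|}$. There are at most $(n+1)^d$ terms, and $2eL\sqrt d\,(n+1)^{3/2}\le e^c$. ∎

### D.2 Inflated Slacks

Fix a *level* $k\in\{0,\dots,N\}$, and put

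$$r=2^{-Kk/N},\qquad\sigma_k=\sigma2^{k/N}=\sigma r^{-1/K},\qquad\nu=\frac1{4L}.$$

For $w\in\mathbb R^d$, apply Lemma B.1 to the coefficients

$$\mu_i(u)=\sigma\,u^{1/K-2}\max\{s_i(w),\,ru^{1-\nu}\}^{-1/K}.$$

Their logarithmic slopes are $1/K-2$ and $\nu/K-2$, so we may take $\kappa=\nu/(2K)=1/(8KL)$. The exponent $\nu$ serves only to keep the contraction strict. Let $\bar\Omega(w)$ be the fixed point, and define

$$
\bar u_i=\|a_i\|_{\bar\Omega},\qquad\bar s_i=\max\{s_i(w),\,r\bar u_i^{1-\nu}\},\qquad\bar\tau_i=\sigma(\bar u_i/\bar s_i)^{1/K}.
$$

Then $\bar\Omega$ solves (6) for the slacks $\bar s$, so the $\bar\tau_i$ are the Lewis weights of $\bar s$. Let $\mathcal I(w)=\{i:\bar s_i>s_i(w)\}$ be the set of inflated indices.

Since $\bar u_i\le1$, we have $\bar s_i\ge r\bar u_i$. If $i\in\mathcal I$, then $\bar u_i^{1-\nu}>\theta$. This gives $\bar u_i\ge\theta^2$ and $\bar u_i^{-\nu}\le e^{1/2}<2$. Consequently,

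$$
\begin{aligned}
&\bar s_i\ge r\bar u_i,&&\bar\tau_i\le\sigma_k&&\text{for all }i,\\
&\bar s_i\le\min\{1,2r\bar u_i\},&&\bar\tau_i\ge2^{-1/K}\sigma_k&&\text{for }i\in\mathcal I.
\end{aligned}\tag{9}
$$

Define

$$
\bar\Lambda(w)=\sum_{z\in S}\max_{i\in z}\chi\big(\langle a_i,w\rangle/\bar s_i\big),\qquad
\bar G(w)=F(\bar s(w))\,e^{-\lambda\bar\Lambda(w)-\|w\|}.
$$

We have $\chi(\langle a_i,w\rangle/\theta)=\chi(\langle a_i,w\rangle/s_i)\le\chi(\langle a_i,w\rangle/\bar s_i)$, with equality outside $\mathcal I$. Therefore

$$
\Lambda\le\bar\Lambda\le\Lambda+|\mathcal I|,\qquad\bar G\le G. \tag{10}
$$

Finally, let $\Gamma(w)=r^2\bar\Omega(w)$ and $|v|_w=(v^\top\Gamma(w)^{-1}v)^{1/2}$. By (9),

$$
|\langle a_i,v\rangle|\le\bar s_i(w)\,|v|_w,\qquad\|v\|\le|v|_w. \tag{11}
$$

**Lemma D.3 (Slow Variation).** *If $|w'-w|_w\le\xi\le1/(10L)$, then*

$$d_T(\Gamma(w),\Gamma(w'))\le16L\xi,\qquad|\ln\bar G(w')-\ln\bar G(w)|\le32\,ndL\,\xi .$$

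*Proof.* By (11), $\max\{s_i(w'),r\bar u_i(w)^{1-\nu}\}$ differs from $\bar s_i(w)$ by at most $\xi\bar s_i(w)$, and hence by a factor of at most $e^{2\xi}$. So the fixed-point map at $w'$ moves $\bar\Omega(w)$ by at most $2\xi/K$. Lemma B.1 gives the first claim.

Each $\bar u_i$ therefore changes by a factor of at most $e^{8L\xi}$, and each $\bar s_i$ by a factor of at most $e^{10L\xi}$. By (8), $\ln F(\bar s)$ changes by at most $10dL\xi$.

The ratio $\langle a_i,w\rangle/\bar s_i(w)$ always lies in $[-1,1]$. By (11), it changes by at most $\xi+(e^{10L\xi}-1)\le21L\xi$. Thus $\lambda\bar\Lambda$ changes by at most $21nL\xi$. The norm $\|w\|$ changes by at most $\xi$. Adding these three bounds proves the second claim. ∎

The next lemma bounds the marginals of $\bar G$ at a cost exponential only in their own dimension. It uses the approximate reversibility of local proposals, as in the analysis of the Dikin walk (Kannan and Narayanan, 2012).

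**Lemma D.4 (Marginals).** *For $|J|=j\ge1$ and measurable $f:\mathbb R^j\to[0,\infty)$,*

$$
\int\bar G(w)\sqrt{\det(A_J\Gamma(w)A_J^\top)}\;f(A_Jw)\,dw\le4\,\eta^{-j}\,Z\int f .
$$

*Proof.* We may assume that $A_J$ has independent rows, so $j\le d$. Write $V(w)$ for the square root in the statement. Let $\pi(w,\cdot)$ be the density of $\mathcal N(w,\eta^2\Gamma(w))$.

Put $\xi=\eta\sqrt{2d}\le1/(141\,ndL)$, and call $w'$ *close* to $w$ if $|w'-w|_w\le\xi$. By Markov's inequality, this event has probability at least $1/2$ under $\pi(w,\cdot)$.

For a close pair, let $t=16L\xi\le1$. Lemma D.3 gives

$$
\ln\frac{\pi(w,w')}{\pi(w',w)}\le\frac{dt}2+d(e^t-1)\le\frac52\,dt,\qquad\ln\frac{V(w)}{V(w')}\le\frac{dt}2 .
$$

Since $3dt+32\,ndL\xi\le80\,ndL\xi<\ln2$, it follows that

$$\bar G(w)V(w)\,\pi(w,w')\le2\,\bar G(w')V(w')\,\pi(w',w).$$

Integrating over close pairs, the left side of the lemma is at most

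$$4\int\bar G(w')V(w')\int\pi(w',w)f(A_Jw)\,dw\,dw'.$$

Under $\pi(w',\cdot)$, the Gaussian vector $A_Jw$ has density at most $\eta^{-j}/V(w')$. Finally, $\int\bar G\le Z$ by (10). ∎

### D.3 Comparing the Two Densities

Let $\mathcal J(w)=\{i:\bar s_i>e^cs_i\}$, a subset of $\mathcal I(w)$. Define

$$
T_J(w)=\mathbb I(J\subseteq\mathcal J)\,\frac{\sqrt{\det(A_J\bar\Omega A_J^\top)}}{\prod_{i\in J}\bar u_i}\prod_{i\in J}\frac{\bar s_i}{e^cs_i},\qquad T=\sum_{J\ne\emptyset}T_J .
$$

If $\mathcal J$ is empty, then $T=0$. Otherwise a singleton term shows that $T\ge1$.

**Lemma D.5 (Mass of the Minors).** *We have $\int\bar G\,T\le6400\,n^2d^2L^2e^{-c}\,Z$.*

*Proof.* For $i\in\mathcal J$, (9) gives $\bar s_i/\bar u_i\le2r$ and $s_i\le1$. Hence

$$T_J\le(2e^{-c})^{|J|}\sqrt{\det(A_J\Gamma A_J^\top)}\prod_{i\in J}\phi(\langle a_i,w\rangle).$$

By Lemma D.4, $\int\bar G\,T_J\le4\,t^{|J|}Z$, where $t=4Le^{-c}/\eta$. Since $nt=800\,n^2d^2L^2e^{-c}\le1$, the sum over nonempty $J$ is at most $4((1+t)^n-1)Z\le8ntZ$. ∎

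From now on, $\Omega$, $u_i$ and $\tau_i$ refer to the slacks $s(w)$. Put

$$\Psi(w)=\sum_i\Big(\tau_i\ln\frac{\tau_i}{\bar\tau_i}-\tau_i+\bar\tau_i\Big).$$

The inequality $\ln t\ge2(1-t^{-1/2})$ shows that the $i$-th term is at least $(\sqrt{\tau_i}-\sqrt{\bar\tau_i})^2$.

**Lemma D.6 (Pointwise Comparison).** *For every $w$ and every level,*

$$G\le\bar G\,(1+T)\exp\Big(-\big(K-\tfrac12\big)\Psi+\sum_{i\in\mathcal I}(c\tau_i+\lambda)\Big).$$

*Proof.* Let $\mu_i=\tau_i/u_i^2$ and $\bar\mu_i=\bar\tau_i/\bar u_i^2$. We have $u_i=s_i(\tau_i/\sigma)^K$, and likewise with bars. So

$$
\frac{\mu_i}{\bar\mu_i}=\Big(\frac{\bar\tau_i}{\tau_i}\Big)^{2K-1}\Big(\frac{\bar s_i}{s_i}\Big)^2. \tag{12}
$$

Set $\tilde\mu_i=\bar\mu_i\max\{1,\bar s_i/(e^cs_i)\}^2$ and $H=I+\sum_i\tilde\mu_ia_ia_i^\top$. At $(\ln\mu_i)$, the convex function of Lemma B.2 has value $-\ln\det\Omega$ and gradient $(\tau_i)$. Its tangent inequality and (12) give

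$$
\begin{aligned}
-\tfrac12\ln\det\Omega&\le\tfrac12\ln\det H+\tfrac12\sum_i\tau_i\ln\frac{\mu_i}{\tilde\mu_i}\\
&\le\tfrac12\ln\det H-\big(K-\tfrac12\big)\sum_i\tau_i\ln\frac{\tau_i}{\bar\tau_i}+c\sum_{i\in\mathcal I}\tau_i .
\end{aligned}
$$

Applying (7) to both $s$ and $\bar s$, we obtain

$$
\ln\frac{F(s)}{F(\bar s)}\le\tfrac12\ln\det(\bar\Omega H)-\big(K-\tfrac12\big)\Psi+c\sum_{i\in\mathcal I}\tau_i .
$$

In terms of the unit vectors $v_i=\bar\Omega^{1/2}a_i/\bar u_i$,

$$
\bar\Omega^{1/2}H\bar\Omega^{1/2}=I+\sum_{i\in\mathcal J}\bar\tau_i\Big[\Big(\frac{\bar s_i}{e^cs_i}\Big)^2-1\Big]v_iv_i^\top .
$$

Since $\bar\tau_i\le1$, Lemma B.2 bounds its determinant by $1+\sum_{J\neq\emptyset}T_J^2\le(1+T)^2$. Finally, (10) gives $e^{-\lambda\Lambda}\le e^{-\lambda\bar\Lambda+\lambda|\mathcal I|}$. ∎

### D.4 Large Lewis Weights Are Rare

Let $E_S=\{w:\tau_i>4\sigma\text{ for some }i\}$.

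**Lemma D.7 (Choice of Level).** *For every $w\in E_S$, there is a level $k\in\{2,\dots,N-1\}$ at which*

$$G(w)\le\bar G(w)\big(2T(w)+e^{-c}\big).$$

*Proof.* **Step 1: choosing the level.** Let $n_l=|\{i:\tau_i>\sigma_l\}|$. Then $n_N\ge1$ and $n_0\le n\le2^{N/3}$. So $n_{3l}\le2n_{3l+3}$ for some integer $0\le l<N/3$. Take $k=3l+2$, so that $n_{k-2}\le2n_{k+1}$.

By (9) and $K\ge N$, we have $\bar\tau_i\le\sigma_k$ for all $i$, and $\bar\tau_i\ge\sigma_{k-1}$ on $\mathcal I$. Call $i$ *high* if $\tau_i>\sigma_{k+1}$. Call it *low* if $i\in\mathcal I$ and $\tau_i\le\s\igma_{k-2}$.

In both cases, $\tau_i$ and $\bar\tau_i$ differ by a factor of at least $2^{1/N}$. Such an index therefore contributes to $\Psi$ at least

$$(1-2^{-1/(2N)})^2\max\{\tau_i,\bar\tau_i\}\ge\frac{\max\{\tau_i,\bar\tau_i\}}{16N^2}.$$

At most $n_{k-2}-n_{k+1}\le n_{k+1}$ indices of $\mathcal I$ are neither high nor low, and each has $\max\{\tau_i,\bar\tau_i\}\le\sigma_{k+1}$. Their total is thus at most that of the high indices. Hence

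$$\sum_{i\in\mathcal I}\max\{\tau_i,\bar\tau_i\}\le32N^2\Psi .$$

On $\mathcal I$ we have $\lambda=c\sigma\le c\bar\tau_i$. So the sum in Lemma D.6 is at most $64cN^2\Psi$. Since $K=130cN^2$,

$$
G\le\bar G\,(1+T)\,e^{-K\Psi/2}. \tag{13}
$$

**Step 2: the two cases.** If $\mathcal J\ne\emptyset$, then $1+T\le2T$, and (13) proves the lemma.

Suppose that $\mathcal J=\emptyset$, so $T=0$. Since $K/80\ge c$, it suffices to show that $\Psi>1/40$. Assume otherwise, and let $U=\{i:\tau_i>\frac32\bar\tau_i\}$. Each $i\in U$ contributes at least $(\sqrt{3/2}-1)^2\bar\tau_i\ge\bar\tau_i/20$ to $\Psi$. So $\sum_{i\in U}\bar\tau_i\le1/2$.

Outside $U$, (12) gives $\mu_i\ge(2/3)^{2K}\bar\mu_i$. By Cauchy–Schwarz,

$$
\Omega^{-1}\succeq(2/3)^{2K}\Big(\bar\Omega^{-1}-\sum_{i\in U}\bar\mu_ia_ia_i^\top\Big)\succeq\tfrac12(2/3)^{2K}\,\bar\Omega^{-1}.
$$

Thus $u_i\le\sqrt2\,(3/2)^K\bar u_i$ for every $i$. Also $\bar s_i\le e^cs_i$, because $\mathcal J$ is empty. Therefore

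$$
\tau_i\le\tfrac32(\sqrt2\,e^c)^{1/K}\,\bar\tau_i\le3\sigma\,e^{(c+1)/K}<4\sigma
$$

for every $i$. This contradicts $w\in E_S$. ∎

Sum Lemma D.7 over the levels, integrate, and apply Lemma D.5 and (10). Using $N\le3n$, we get

$$
Q_S(E_S)\le N\,(12800\,n^2d^2L^2+1)\,e^{-c}\le\beta . \tag{14}
$$

### D.5 Stability

Let $S'$ be a neighbor of $S$. For $w\notin E_S$, the replaced record has total Lewis weight at most $4b\sigma\le1/2$. By Lemma D.1, removing it divides $F$ by at most $e^{8Kb\sigma}$, and inserting the new record cannot decrease $F$. The loss changes by at most $1$. So

$$G_S(w)\le e^{t}\,G_{S'}(w)\quad\text{for }w\notin E_S,\qquad t=8Kb\sigma+\lambda\le9\varepsilon/40 .$$

Exchange the two samples and integrate. By (14), $(1-\beta)Z_{S'}\le e^tZ_S$. Hence, outside $E_S$,

$$q_S\le\frac{e^{2t}}{1-\beta}\,q_{S'}\le e^\varepsilon q_{S'},$$

because $-\ln(1-\beta)\le\varepsilon/3$. Together with (14), this proves stability.

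### D.6 Accuracy

Fix $w^*$ with $\|w^*\|\le1$, and use level $k=0$, for which $r=1$. By (7) and (9),

$$F(\bar s(w^*))\ge(\det\Gamma(w^*))^{-1/2},\qquad|\mathcal I(w^*)|\le2d/\sigma .$$

With (10), this gives

$$\bar G(w^*)\ge(\det\Gamma(w^*))^{-1/2}\,e^{-\lambda\Lambda(w^*)-2cd-1}.$$

By Lemma D.3, $\bar G\ge\bar G(w^*)/e$ on the ellipsoid $|w-w^*|_{w^*}\le\eta$. Its volume is at least $(\eta/\sqrt d)^d(\det\Gamma(w^*))^{1/2}$. The determinants cancel, and $G\ge\bar G$ gives

$$Z\ge(\eta/\sqrt d)^d\,e^{-\lambda\Lambda(w^*)-2cd-2}\ge e^{-\lambda\Lambda(w^*)-4cd}.$$

By Lemma D.2,

$$Q_S\big(\Lambda(w)>\Lambda(w^*)+\Delta\big)\le\exp(-\lambda\Delta+Kd\ln n+5cd)=e^{-cd}\le\beta .$$

Finally, $\lambda=\varepsilon/(5200\,bN^2)$, which gives the stated bound on $\Delta$. This completes the proof of Theorem 3.1. ∎

## E Proofs of the Learning Guarantees

### E.1 Proof of Theorem 4.1

Neighboring samples produce neighboring lists of records, so stability follows from Theorem 3.1.

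Let $w_0\in\mathcal W$ minimize $\hat R_S$. Consider the polyhedron of vectors $v$ satisfying

* $v_j\ge1$ for every $j$, and
* $\langle a,v\rangle\ge1$ for every $a\in\{-1,0,1\}^M$ with $\langle a,w_0\rangle>0$.

It contains a large multiple of a small positive perturbation of $w_0$, and it contains no line. So it has a vertex. By Cramer's rule and Hadamard's inequality, the coordinates of this vertex are at most $M^{M/2}$.

Normalize the vertex to a unit vector $w^*$. Then $w_j^*\ge\theta$ for all $j$, and $\langle a/\sqrt M,w^*\rangle\ge\theta$ for all the vectors $a$ above. Thus $\Lambda(w^*)\le m\hat R_S(w_0)$.

Here $L=O(M\ln(2M))$, so $\Delta\le C(bM/\varepsilon)\ln^6(mMb/\beta)$. If $\Delta\ge m$, the claim is trivial. Otherwise, with probability at least $1-\beta$,

$$\Lambda(w)\le m\hat R_S(w_0)+\Delta<2m .$$

A nonpositive coordinate would alone cost $2m$, so $\hat w=w$. Every error costs $1$, so $m\hat R_S(\hat w)\le\Lambda(w)$. ∎

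### E.2 Proof of Corollary 4.2

The first inequality is Theorem 2.2, applied to the loss of $\hat w$ as a function of $w$. By Pinsker's inequality, the certificate is at most $\hat R_S(\hat w)+\sqrt{\psi/2}$.

Hoeffding's inequality for an optimal vote gives $\min_{\mathcal W}\hat R_S\le R^*+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$. If $bM<m$, Theorem 4.1 and a union bound complete the proof. If $bM\ge m$, the second inequality is trivial. ∎

### E.3 Proof of Proposition 4.3

Single out one voter and group the others into $k$ pairs. On the input $x_j$, the single voter says $-1$, pair $j$ says $+1$, and all other pairs are split. Give the single voter weight $1$, and give both voters of each pair a common weight in $\{0,1\}$. These votes realize every labeling of $x_1,\dots,x_k$.

Draw the labels uniformly, and repeat each $x_j$ exactly $t=\lfloor1/\varepsilon\rfloor$ times. Fill the sample with the all-ones input, labeled $+1$.

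Fix all labels except that of $x_j$. Let $p_\pm$ be the probability of an error at $x_j$ when its label is $\pm1$. The two samples differ in $t$ examples, so privacy gives

$$1-p_\pm\le e\,p_\mp+e\,t\beta .$$

Adding the two inequalities yields $(p_++p_-)/2\ge(1-et\beta)/(1+e)\ge1/5$. Now sum over the $kt$ examples. ∎

### E.4 Proof of Corollary 5.1

We may assume that $\beta\le\min\{\varepsilon/4,\delta/2\}$. Let $B=X\sqrt{d+1}$, and represent $(x,y)$ by the single vector $y(x,1)/B\in\mathbb R^{d+1}$.

Every halfspace labeling $h$ of the finite grid can be realized with strict inequalities. So the system $h(x)\langle v,(x,1)\rangle\ge1$, over all grid points $x$, is feasible. Its constraint vectors span $\mathbb R^{d+1}$, so it has a vertex. By Cramer's rule and Hadamard's inequality, this vertex has norm at most $B^{d+2}$. Hence $h$ is realized by a unit vector with margin $\theta=B^{-(d+3)}$, and $L=O(d\ln(2dX))$.

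By Theorem 3.1 with $b=1$, the Lewis posterior is private. With probability at least $1-\delta/2$, it returns a halfspace whose empirical risk is within $\tilde O(d/(\varepsilon m))$ of the minimum.

By the standard VC inequalities (Boucheron et al., 2005), with probability at least $1-\delta/2$ all halfspaces satisfy

$$
|R_{\mathcal D}-\hat R_S|\le C\sqrt{\frac{d+\ln(1/\delta)}m},\qquad
R_{\mathcal D}\le2\hat R_S+C\,\frac{d\ln(2m)+\ln(1/\delta)}m .
$$

The first inequality gives the agnostic bound, and the second gives the realizable one. ∎
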